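# Reinforcement Learning for Reusable Resource Allocation with Anonymous Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform rents reusable units for random durations and collects rewards that vary over each rental. The learning algorithm of Wang, Zhao, Liu and Song (2024) follows every unit, because it estimates hazard rates from the age at which each unit comes back. We ask what is lost when returns are anonymous, so that the platform sees its stock levels and total revenue but not which rental has ended. The problem then has an exponentially large hidden state. Nevertheless, we obtain regret $\tilde O(Bd\sqrt K)$ over $K$ episodes against the best policy that acts on stock counts. Here $d$ is the number of parameters and $B$ is the revenue scale, and there is no further dependence on episode length or capacity. Anonymity does have a cost: on single-product instances with known rewards, it multiplies the regret by the square root of the number of unknown hazard rates. When offers are tied to dates, the minimax regret is $\tilde\Theta(Bd\sqrt K)$ without tracking and $\tilde\Theta(B\sqrt{dK})$ with it. Finally, a polynomial-time variant that tracks nothing earns a $1-1/e$ fraction of the fully tracked optimum, up to $\tilde O(Bd^2\sqrt K)$.

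**Keywords:** reusable resources, anonymous feedback, partially observable reinforcement learning

## 1 Introduction

Many reusable resources are counted but not identified. A pallet pool, a brewery or a linen service knows how many units are on its shelves. When one more arrives, it often cannot say when that unit left or on which contract. Revenue may be pooled too, as when an advertising channel reports daily sales without attributing them to individual posts. Unit-level tracking can be bought, so it is useful to know what it is worth.

We study this question in the model of Wang et al. [2024]. In each period a platform offers one product at one price. An accepted rental lasts a random time and pays an age-dependent reward. All distributions are unknown. Wang et al. motivate reinforcement learning by arguing that the state of each rented unit must be retained in order to estimate hazard rates, and their estimators use this state throughout. Yet their greedy policy looks only at which products are in stock. This leads to our question: *does the platform need to know which unit came back?*

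There are two difficulties. First, when several rentals overlap, a return cannot be assigned to an age or a price, and later offers react to that return. Second, the obvious remedy is expensive. Renting one unit at a time removes the ambiguity but forfeits most of an episode's revenue. Doing so for $n$ episodes and then committing gives a regret bound of order $n+K/\sqrt n$, which is at best $K^{2/3}$.

We use only about $\sqrt K$ such episodes per parameter. The resulting estimate is too rough to plan with, but it is a good reference measure. The revenue of every policy is a linear function of the likelihood ratio between the true model and this reference. That ratio lies within distance $\tilde O(d/\sqrt K)$ of a known $d$-dimensional subspace. The rest of the learning can therefore be done from episode revenues alone.

**Main contributions:**

1. With $N$ products, $M$ prices and rentals of at most $D$ periods, we obtain regret $\tilde O(B\,NMD\sqrt K)$ without tracking (Theorem 5.1). The benchmark is the best anonymous policy, which earns at least as much as the full-information greedy policy. With tracking and episodes of length $H$, Wang et al. bound the regret against half of the optimum by $\tilde O(B_{\max}D\sqrt{NMHK})$. One may take $B\le B_{\max}$, so our bound is no larger, up to logarithms, whenever $NM\le H$.

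2. We prove that anonymity has a polynomial cost in the same model. For one product with known rewards and $2n$ unknown hazard rates, the regret is $\Omega(n\sqrt K)$ without tracking and $\tilde O(\sqrt{nK})$ with it (Theorem 5.3).

3. When each offer is tied to a date, our bounds match. Tracking is then worth a factor $\sqrt d$ in minimax regret, up to logarithms (Corollary 5.5). For undated offers a polynomial gap remains between our upper and lower bounds.

4. The algorithm behind Theorem 5.1 is not computationally efficient. We give a second algorithm that turns any approximate planner into a learner with square-root approximate regret (Theorem 5.2). It raises the polynomial-time guarantee from $1/2$ to $1-1/e$ of the tracked optimum while observing less.

Section 2 reviews related work and Section 3 states the model. Section 4 presents the algorithms, Section 5 gives the regret bounds, and Section 6 concludes. Proofs are in the appendices.

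## 2 Literature Review

Our work draws on reusable resource allocation and on learning from incomplete feedback.

### 2.1 Reusable Resource Allocation

With known distributions, Rusmevichientong et al. [2020] obtain a $1/2$ guarantee from linear value functions. Feng et al. [2022] round a fluid linear program, and Balseiro et al. [2023] study steady-state prices that depend only on the stock level. For blocking bandits, $1-1/e$ is known with deterministic delays (Basu et al. [2019], Papadigenopoulos and Caramanis [2021]), and Atsidakou et al. [2021] prove $1/2$ with random delays. Our planner in Section 4.1 adapts the independent schedules and correlation-gap argument of Papadigenopoulos and Caramanis. We need it because it can be run from stock counts.

With unknown distributions, Wang et al. [2024] and Atsidakou et al. [2021] observe the outcome of each rental separately. The general offline-to-online reduction of Agarwal et al. [2024] likewise observes each random variable that its policy probes. Estimation from unmatched returns is an older subject, studied for infinite-server queues (Brown [1970], Goldenshluger [2016]) and for reusable containers (Kelle and Silver [1989]). In those studies the estimator does not control the rentals. We know of no earlier regret bound for allocation with anonymous returns.

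### 2.2 Reinforcement Learning with Incomplete Feedback

Pike-Burke et al. [2018] and Efroni et al. [2021] consider aggregated rewards, but the actions available to their learners do not depend on a hidden state. Guarantees for partially observable processes, such as Liu et al. [2022], scale with the number of hidden states and require an observability condition. Here the number of hidden states is exponential, and we impose no such condition.

Two earlier ideas are closest to our method. Liu and Wang [2023] explore for about $\sqrt K$ rounds and then linearize a parametric reward function, under smoothness and growth conditions. Jun et al. [2019] run a linear bandit with a heavy regularizer outside an estimated subspace. We apply such a regularizer to a likelihood ratio, expanded as in Hoeffding [1948]. This needs no smoothness assumption and no lower bound on any probability. It also avoids the factor $\sqrt d$ paid when a Taylor remainder is treated as misspecification (Lattimore et al. [2020]), which is why our bounds can match.

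The regression bounds come from Abbasi-Yadkori et al. [2011]. Both the polytope in Algorithm 3 and the product form of our hard instance follow Dani et al. [2008].

## 3 Model Formulation

### 3.1 Problem Description

There are $K$ episodes of $H$ steps. Episode $k$ starts with $C_i^k\ge1$ units of product $i$ in stock. In each step the platform makes at most one *offer* $a\in\mathcal A$, which requires a unit of the associated product to be in stock. Write $\mathcal A_i$ for the offers of product $i$.

An offer made at step $h$ draws an independent vector $(Y,X_1,\dots,X_D)$ from an unknown law that depends on $a$. The duration is $Y\in\{0,\dots,D\}$, with $Y=0$ meaning refusal, and the unit is in stock again at step $h+\max\{Y,1\}$. The payment $X_l\ge0$ arrives at step $h+l-1$ if that step lies in the episode. Durations and payments may be dependent, and we may assume $D\le H$.

We consider two versions.

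- **Stationary.** Every offer is allowed at every step. This contains the model of Wang et al. [2024], where offers are the $NM$ product–price pairs and $X_1$ includes the price.
- **Dated.** Each offer is allowed at one step $h$, so demand and contract terms may change over the episode. Its duration is truncated at $H-h+1$.

The platform observes whether each offer is accepted, the stock of each product at each step, and the total revenue of each step.

### 3.2 POMDP Formulation

The hidden state lists the offer and age of every outstanding rental. An *anonymous policy* chooses offers, possibly at random, from the history of offers, acceptances and stock levels. A *tracking policy* also sees which rental each return belongs to.

Let $V_k^\pi$ be the expected revenue of $\pi$ in episode $k$, and let $V_k^{\rm an}\le V_k^{\rm tr}$ be the optima over the two classes. The value $V^{\rm tr}_k$ is the optimum studied by Wang et al. The learner knows a number $B$ such that no rental pays more than $B$ in total and $V_k^{\rm tr}\le B$ for all $k$. Their constant $B_{\max}(H)$ has both properties.

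We summarize payments by one auxiliary variable $Z$. In the stationary version, given the payments, $Z=l$ with probability $X_l/B$, and $Z=\infty$ otherwise. In the dated version, $Z=1$ with probability equal to the total paid within the episode divided by $B$, and $Z=\infty$ otherwise. In both versions, offer $a$ at step $h$ has expected revenue
$$\rho_{h,a}=B\cdot P(Z_a\le H-h+1).\tag{1}$$

The parameter $\theta$ lists the marginal laws of $Y_a$ and $Z_a$ for all $a$. These laws live on known finite sets, whose total size we call $d$. In the stationary version we allow all values, so $d=2|\mathcal A|(D+1)$. In the dated version, $Y_a$ may have any known support.

## 4 Methodology

### 4.1 Full Information Setting

Tracking can help even when $\theta$ is known. Take two units and four dated offers, all accepted surely.

- The offers at steps 1 and 2 pay 2 each. The first unit returns at step 3 or 4, and the second at step 3 or never, with equal probabilities.
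- The offer at step 3 pays $1/2$ and keeps the unit.
- The offer at step 4 pays 1.

If exactly one unit is back at step 3, a tracking policy earns a further $5/4$ in expectation and an anonymous policy earns 1. Hence $V^{\rm an}$ is the appropriate exact benchmark.

The gap between the two optima is bounded. Consider the linear program
$$\max_{u\ge0}\sum_{h,a}\rho_{h,a}u_{h,a}\quad\text{s.t.}\quad\sum_a u_{t,a}\le1,\qquad\sum_{a\in\mathcal A_i}u_{t,a}\le\sigma_{i,t}\quad\forall i,t,\tag{2}$$
where $\sigma_{i,t}=C_i-\sum_{h<t}\sum_{a\in\mathcal A_i}u_{h,a}P(Y_a>t-h)$. We may assume $C_i\le H$.

> **Algorithm 1: Anonymous Rounding**
>
> Solve (2). At each step $t$:
> 1. Each unit of product $i$ that is in stock and not set aside independently proposes at most one offer, choosing $a\in\mathcal A_i$ with probability $u_{t,a}/\sigma_{i,t}$, where $0/0=0$.
> 2. Make the proposed offer with the largest $\rho_{t,a}$.
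> 3. Set each other proposing unit aside for a simulated duration, drawn from the law of its proposal.

Units in stock are interchangeable, so this policy is anonymous.

**Proposition 4.1.** *Algorithm 1 runs in polynomial time and earns at least $(1-1/e)V^{\rm tr}$. In particular, $V^{\rm an}\ge(1-1/e)V^{\rm tr}$.*

### 4.2 Online Case with Reinforcement Learning

Throughout, put
$$\iota=\log(2dK),\qquad c=5\log(4K),\qquad\eta=44\,\iota d/\sqrt K,\qquad\Gamma=d\log(1+K)+d.$$

#### 4.2.1 Preliminaries

A *table* $\omega$ has two entries, $Y_{h,a}$ and $Z_{h,a}$, for every allowed pair $(h,a)$. Under $P_{\theta'}$ all entries are independent, with the laws listed in $\theta'$. Any policy can be run on a table by reading durations from the $Y$ entries. Let $N^\pi$ count the offers it makes that have $Z_{h,a}\le H-h+1$. Define
$$v(\pi,\theta')=E_{\theta'}N^\pi,\qquad\varphi_\pi(\omega)=E[\min\{N^\pi,c\}\mid\omega].$$
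These quantities depend on the episode's capacities, which we suppress. The law of the table does not.

**Proposition 4.2.** *For every tracking policy $\pi$:*

*(a) $V^\pi=B\,v(\pi,\theta)$.*

*(b) If $\max_{\pi'}v(\pi',\theta')\le2$, then $0\le v(\pi,\theta')-E_{\theta'}\varphi_\pi\le1/K$.*

*(c) If $W$ is the real episode revenue divided by $B$, then $0\le v(\pi,\theta)-E\min\{W,c\}\le1/K$.*

Fix a reference parameter $\theta^0$ whose probabilities are all positive. We work in the finite-dimensional space $L^2(P_{\theta^0})$. With $L_{\theta'}=dP_{\theta'}/dP_{\theta^0}$ and $b_\pi=E_{\theta^0}\varphi_\pi$, we have the exact identity
$$E_{\theta'}\varphi_\pi=b_\pi+\langle\varphi_\pi,L_{\theta'}-1\rangle.\tag{3}$$

Let $\Delta$ be a signed change of the parameter that sums to zero within each law. For a table entry $e$, write $\theta^0_e$ and $\Delta_e$ for the law that governs it and its change. Set
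$$S_\Delta(\omega)=\sum_e\frac{\Delta_e(\omega_e)}{\theta^0_e(\omega_e)},\qquad\text{so that}\qquad\|S_\Delta\|^2=\sum_e\sum_y\frac{\Delta_e(y)^2}{\theta^0_e(y)}.$$
These functions form a subspace $\mathcal E$ of dimension at most $d$. For $u=S_\Delta$, let $\theta[u]$ be obtained from $\theta^0+\Delta$ by replacing negative probabilities with zero and renormalizing each law.

**Proposition 4.3.** *(a) If $\theta'$ is a parameter with $\|S_{\theta'-\theta^0}\|^2\le\tau\le1$, then $L_{\theta'}-1-S_{\theta'-\theta^0}$ is orthogonal to $\mathcal E$ and has norm at most $\tau$.*

*(b) Suppose $\|S_{\theta-\theta^0}\|^2\le\tau\le1/512$. For every $u\in\mathcal E$ with $\|u\|^2\le\tau$ and every tracking policy $\pi$,*
$$|v(\pi,\theta[u])-b_\pi-\langle\varphi_\pi,u\rangle|\le2c\tau+1/K.$$

#### 4.2.2 Estimation

A *solo trial* makes one offer and then waits until $D$ steps have passed or the episode ends. It reveals $Y$ and the payments, from which the learner samples $Z$.

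Let $m_a$ be the number of steps at which $a$ is allowed. We run $m_a\lceil\sqrt K\rceil$ solo trials of each offer. A stationary episode holds $\lfloor H/D\rfloor\ge H/(2D)$ trials, and a dated episode holds at least one. In both versions this stage takes at most $d\lceil\sqrt K\rceil$ episodes. A longer episode needs a larger table but supplies proportionally more trials, so $H$ cancels.

A law on $q$ points, sampled $t$ times with counts $n_y$, is estimated by
$$\hat p(y)=\frac{n_y+\iota}{t+q\iota}.\tag{4}$$
These estimates form $\theta^0$. The *clean event* is $\{\|S_{\theta-\theta^0}\|^2\le\eta\}$.

**Proposition 4.4.** *If $\eta\le1$, the clean event has probability at least $1-1/K$.*

#### 4.2.3 Main Algorithm

Both learners use ridge regression. Given a positive definite $G_1$ and data $(x_j,y_j)_{j<k}$, define
$$G_k=G_1+\sum_{j<k}x_jx_j^\top,\qquad\hat w_k=G_k^{-1}\sum_{j<k}x_jy_j.\tag{5}$$

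> **Algorithm 2: Likelihood-Ratio UCB**
>
> Run the solo trials and form $\theta^0$. Let $G_1$ act as $c^2$ on $\mathcal E$ and as $c^2K/d$ on $\mathcal E^\perp$. Put
> $$\beta=c\sqrt{\eta+K\eta^2/d}+c\sqrt{\Gamma+2\log K}+1.$$
> In each remaining episode $k$:
> 1. Play an anonymous policy $\pi_k$ maximizing $b_\pi+\langle\varphi_\pi,\hat w_k\rangle+\beta\|\varphi_\pi\|_{G_k^{-1}}$.
> 2. Observe the revenue $BW_k$. Record $x_k=\varphi_{\pi_k}$ and $y_k=\min\{W_k,c\}-b_{\pi_k}$.

For the efficient version, fix a benchmark class $\Pi$, either the anonymous or the tracking policies. An *$\alpha$-planner*, with $\alpha\le1$, maps any $\theta'$ to an anonymous policy $\pi$ with $v(\pi,\theta')\ge\alpha\max_{\pi'\in\Pi}v(\pi',\theta')$. Algorithm 1 is a $(1-1/e)$-planner for the tracking class.

> **Algorithm 3: Learning with a Planner**
>
> Run the solo trials and form $\theta^0$. Work in $\mathcal E$, with an orthonormal basis $(e_j)$. Put $G_1=\lambda I$, where $\lambda=c^2d\sqrt K$, and
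> $$\beta'=\sqrt{\lambda\eta}+c\sqrt{\Gamma+2\log K}+c\eta\sqrt K+3.$$
> In each remaining episode $k$:
> 1. For each vertex $u=\hat w_k\pm\sqrt d\,\beta'G_k^{-1/2}e_j$, call the planner on $\theta[u]$ to obtain $\pi_u$.
> 2. By simulation under $\theta^0$, estimate $b_{\pi_u}$ and the projection of $\varphi_{\pi_u}$ on $\mathcal E$ to within $1/K$. Call the estimates $\hat b_u$ and $\hat x_u$.
> 3. Choose $u$ maximizing $\hat b_u+\langle\hat x_u,u\rangle$ and play $\pi_u$. Record $x_k=\hat x_u$ and $y_k=\min\{W_k,c\}-\hat b_u$.

## 5 Regret Analysis

Let $R_k$ be the learner's revenue in episode $k$. The regret of a learner without tracking is
$$Reg(K)=\sum_{k=1}^K\big(V_k^{\rm an}-E R_k\big).$$
A tracking learner observes the duration and payments of each rental within the episode, and we compare it with $V_k^{\rm tr}$.

**Theorem 5.1.** *In both versions of the model, Algorithm 2 has $Reg(K)=O(B\,\iota^{5/2}d\sqrt K)$. In the model of Wang et al. this is $\tilde O(B\,NMD\sqrt K)$.*

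By (3), the second stage is a linear bandit with unknown vector $L_\theta-1$. Its dimension is exponential, but the component of this vector outside $\mathcal E$ has norm at most $\eta$. The regularizer makes all those directions together cost about as much as $d$ ordinary ones. Appendix B.1 gives the proof.

**Theorem 5.2.** *With an $\alpha$-planner for $\Pi$, Algorithm 3 satisfies*
$$\sum_{k=1}^K\Big(\alpha\max_{\pi\in\Pi}V_k^\pi-ER_k\Big)=O(B\,\iota^3d^2\sqrt K).$$
*It makes at most $2d$ planner calls per episode, and polynomially many policy simulations and arithmetic operations. With Algorithm 1 as the planner, it runs in polynomial time and earns at least $(1-1/e)\sum_kV_k^{\rm tr}-\tilde O(Bd^2\sqrt K)$.*

The next result shows that anonymous returns slow learning even when rewards are known and tracking has no value for planning.

**Theorem 5.3.** *Let $n\ge8$ and $K\ge n^{12}$. There is a family of stationary instances with one product, $2n$ offers and $B=4$, with the following properties.*

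1. *The rewards are known, deterministic and depend only on age. Each offer has one unknown hazard rate.*
2. *$V^{\rm an}=V^{\rm tr}$ on every instance.*
3. *Every learner without tracking has regret at least $n\sqrt K/80$ on some instance.*
4. *A tracking learner has regret $\tilde O(\sqrt{nK})$ on every instance.*

*The same holds for a family of dated instances with $d=8n$.*

In these instances the profitable contracts all expire on a common date, apart from a few that run on. The platform learns how many ran on, but not which ones. Staggering the expiry dates would identify them, but doing so often enough costs more than it saves.

**Proposition 5.4.** *In the dated version, a tracking learner can achieve regret $\tilde O(B\sqrt{dK})$.*

**Corollary 5.5.** *Let $d\ge64$ and $K\ge d^{12}$. Over dated instances of size at most $d$ and revenue scale $B$, the minimax regret is $\tilde\Theta(Bd\sqrt K)$ without tracking and $\tilde\Theta(B\sqrt{dK})$ with tracking.*

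## 6 Conclusions

A platform can learn at the square-root rate without following individual units. Tracking is worth at most a factor $e/(e-1)$ in planning. In learning, it is worth a factor $\sqrt d$ for dated offers, and a separation by the square root of the number of unknown hazard rates already occurs in the original stationary model.

**Discussions:**

1. Our benchmark policies do not use revenue within an episode as a signal about the hidden ages. The value of such signals depends on the full joint law of the payments, which $\theta$ does not describe.

2. The hard instances have zero prices, and some offers never reach the maximum duration. One may substitute distinct prices below $(KH)^{-2}$ and give each offer probability $(KH)^{-3}$ of lasting the maximum time. Coupling the two systems shows that regrets change by $O(1)$. The instances then also meet the positivity assumption of Wang et al.

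**Future Directions:** We have not determined the best dependence on $N$, $M$ and $D$ in the stationary version. It is also open whether a polynomial-time learner can replace $d^2$ by $d$.

## Appendix A Proofs for Section 4

### A.1 Proof of Proposition 4.1

For a tracking policy, let $u_{h,a}$ be the probability that it makes offer $a$ at step $h$. The outcome of an offer is independent of the decision to make it. Hence its revenue is the objective of (2), and $\sigma_{i,t}$ is its expected stock. An offer requires stock, so $u$ is feasible. The optimum of (2) is therefore at least $V^{\rm tr}$.

Now label the units in Algorithm 1 for the analysis. A unit that proposes $a$ becomes unavailable for a fresh duration with the law of $Y_a$, whether or not its proposal is chosen. The units therefore evolve independently. By induction on $t$, a unit of product $i$ is available with probability $\sigma_{i,t}/C_i$ and proposes $a$ with probability $u_{t,a}/C_i$.

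For $z\ge0$, put $U(z)=\sum_{a:\rho_{t,a}>z}u_{t,a}\le1$. Some proposal has value above $z$ with probability at least $1-e^{-U(z)}\ge(1-1/e)U(z)$. Integrating over $z$ and summing over $t$ proves the claim. □

### A.2 Proof of Proposition 4.2

The offer at step $h$ depends only on earlier durations and the policy's random seed. The sequence of offers thus has the same law in the real system and on the table. Part (a) follows from (1).

For (b) and (c), let $U_h\in[0,1]$ be the contribution of the offer at step $h$ to $N^\pi$ or to $W$, respectively. Let $\mathcal F_h$ reveal the seed and the complete outcomes of the offers made up to step $h$. If every tracking policy has expected total at most $\bar v$, then
$$E\Big[\sum_{t>h}U_t\,\Big|\,\mathcal F_h\Big]\le\bar v.\tag{6}$$
Indeed, fix a value of the conditioning. A policy can idle through step $h$, pretend that the given rentals took place, and then imitate $\pi$. Its real stock is at least its pretended stock, so it is feasible.

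Take $\bar v=2$ and define
$$Q_h=\prod_{t>h}(1+U_t/4)=1+\tfrac14\sum_{t>h}U_tQ_t.$$
Backward induction using (6) gives $E[Q_h\mid\mathcal F_h]\le2$. Since $(5/4)^z\le1+z/4$ on $[0,1]$, the total $U=\sum_hU_h$ satisfies $E(5/4)^U\le2$. Finally, $z^+\le2(5/4)^z$ for all real $z$, so
$$E(U-c)^+\le4(4/5)^c\le1/K.\qquad\square$$

### A.3 Proof of Proposition 4.3

(a) Put $g_e=\theta'_e(\omega_e)/\theta_e^0(\omega_e)-1$. Under $P_{\theta^0}$ these variables are independent and centered, and $L_{\theta'}=\prod_e(1+g_e)$. In the expansion of this product, terms indexed by different sets of entries are orthogonal. The terms of degree one sum to $S_{\theta'-\theta^0}$. Those of higher degree are orthogonal to every function of a single entry, and hence to $\mathcal E$. With $s=\sum_e\|g_e\|^2\le\tau$, their sum has squared norm
$$\prod_e(1+\|g_e\|^2)-1-s\le e^s-1-s\le\tau^2.$$

(b) Write $u=S_\Delta$ and $\bar\theta=\theta[u]$. Fix an entry $e$ and put $\chi_e^2=\sum_y\Delta_e(y)^2/\theta^0_e(y)$. For $p>0$ we have $(p+z)^-\le z^2/(4p)$. Hence the negative mass $\nu$ of $\theta_e^0+\Delta_e$ is at most $\chi_e^2/4$. Clipping and renormalizing each change the vector by $\nu$ in $\ell_1$, so
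$$E_{\theta^0}|S_{\bar\theta-\theta^0}-u|\le\sum_e\chi_e^2/2\le\tau/2.$$

Moreover, $\|S_{\bar\theta-\theta^0}\|^2\le\tau$. To see this, let $g=(\theta_e^0+\Delta_e)^+/\theta_e^0-1$. Its norm is at most $\chi_e$ and its mean is $\nu$. The function $\bar\theta_e/\theta_e^0-1=(g-\nu)/(1+\nu)$ has no larger norm. Using (3), part (a) and $0\le\varphi_\pi\le c$, we obtain
$$|E_{\bar\theta}\varphi_\pi-b_\pi-\langle\varphi_\pi,u\rangle|\le3c\tau/2.$$

It remains to remove the truncation. Let $\bar v=\max_\pi v(\pi,\bar\theta)$, and suppose $\bar v\ge1$. For a maximizing policy, (6) gives $E_{\bar\theta}(N^\pi)^2\le\bar v+2\bar v^2\le3\bar v^2$. Both $\|L_\theta-1\|$ and $\|L_{\bar\theta}-1\|$ are at most $\sqrt{e^\tau-1}\le1/16$. The two tables can therefore be coupled to differ with probability at most $1/16$.

Since $v(\pi,\theta)\le1$, the Cauchy–Schwarz inequality gives $\bar v-1\le\sqrt{3/16}\,\bar v$. Thus $\bar v<2$, and Proposition 4.2(b) completes the proof. □

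### A.4 Proof of Proposition 4.4

Consider a law $p$ on $q$ points with $t\ge q\iota$ samples. By Bernstein's inequality, with probability at least $1-2qe^{-\iota}$, every $y$ satisfies
$$|n_y-tp_y|\le\sqrt{2tp_y\iota}+2\iota/3.$$
Put $a_y=n_y+\iota$. Since $\sqrt{2tp_y\iota}\le tp_y/2+\iota$, we get $tp_y\le4a_y$. Therefore
$$(a_y-tp_y)^2\le4tp_y\iota+6\iota^2\le22\iota a_y.$$

The divergence $\chi^2(p\|\hat p)$ is the variance of $p/\hat p$ under $\hat p$. It is at most the second moment about $(t+q\iota)/t$, which gives
$$\chi^2(p\|\hat p)\le\frac{t+q\iota}{t^2}\sum_y\frac{(a_y-tp_y)^2}{a_y}\le\frac{44q\iota}{t}.\tag{7}$$

Each law of offer $a$ has $t\ge m_a\sqrt K$ samples, and $\eta\le1$ ensures $t\ge q\iota$. It governs $m_a$ entries of the table. Summing (7) over the entries gives the bound $\eta$. The total failure probability is at most $2de^{-\iota}=1/K$. □

## Appendix B Proofs for Section 5

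### B.1 Proof of Theorem 5.1

If $\eta>1$, the trivial bound $BK$ suffices. Assume $\eta\le1$, which implies $K\ge d$, and condition on solo trials in the clean event.

We apply Lemma C.1 with $w=L_\theta-1$. By (3) and Proposition 4.2, the bias is at most $\zeta=1/K$. By Proposition 4.3(a),
$$\|w\|_{G_1}^2\le c^2(\eta+K\eta^2/d).$$

The vectors $\tilde x_k=G_1^{-1/2}x_k$ have norm at most 1, and their components in $\mathcal E^\perp$ have squared norm at most $d/K$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. For $I+\sum_k\tilde x_k\tilde x_k^\top$, the $\mathcal E$ block has log-determinant at most $d\log(1+K)$. The other block has log-determinant at most $K\cdot d/K=d$, because $\log\det(I+A)\le\operatorname{tr}A$. The total is at most $\Gamma$.

Thus, with probability at least $1-1/K$, we have $\|\hat w_k-w\|_{G_k}\le\beta$ for all $k$. On this event the index of every policy $\pi$ lies between $E_\theta\varphi_\pi$ and $E_\theta\varphi_\pi+2\beta\|\varphi_\pi\|_{G_k^{-1}}$. The choice of $\pi_k$ and Proposition 4.2 give
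$$(V_k^{\rm an}-V_k^{\pi_k})/B\le2\beta\|x_k\|_{G_k^{-1}}+1/K.$$

Adding the solo trials and the two failure events,
$$Reg(K)\le B\big(d\lceil\sqrt K\rceil+2\beta\sqrt{2K\Gamma}+3\big).$$
Since $\beta=O(\iota^2\sqrt d)$ and $\Gamma=O(\iota d)$, the theorem follows. □

### B.2 Proof of Theorem 5.2

We have $\beta'=O(c\iota d)$. Define
$$\tau=\big(\sqrt\eta+(1+\sqrt d)\beta'/\sqrt\lambda\big)^2=O(\iota^2d^2/\sqrt K).$$
If $\tau>1/512$ the claimed bound is trivial, so assume $\tau\le1/512$.

Each coordinate estimated in step 2 is the mean of $\min\{N^\pi,c\}e_j(\omega)$, whose variance is at most $c^2$. The same variance bound holds for the estimate of $b_\pi$. By Chebyshev's inequality, polynomially many simulations make all estimates accurate with probability at least $1-1/K$.

Work on this event and the clean event, and put $w=S_{\theta-\theta^0}$. Then $\theta[w]=\theta$ and $\|w\|^2\le\eta$. By Propositions 4.2 and 4.3(a), the regression bias is at most $c\eta+3/K$.

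The projection of $\varphi_\pi$ on $\mathcal E$ has norm at most its standard deviation, which is at most $c/2$. So $\|x_k\|_{G_1^{-1}}\le1$, and the log-determinant ratio is at most $\Gamma$. Outside one more event of probability $1/K$, Lemma C.1 gives $\|\hat w_k-w\|_{G_k}\le\beta'$.

It follows that $w$ lies in the convex hull of the vertices in step 1. Each vertex satisfies $\|u-w\|_{G_k}\le(1+\sqrt d)\beta'$, and hence $\|u\|^2\le\tau$. Proposition 4.3(b) therefore applies to $w$ and to every vertex.

Let $\pi^*$ be optimal in $\Pi$, and put $\epsilon=2c\tau+3/K$. Some vertex $u$ has $\langle\varphi_{\pi^*},u\rangle\ge\langle\varphi_{\pi^*},w\rangle$. For that vertex,
$$\hat b_u+\langle\hat x_u,u\rangle\ge v(\pi_u,\theta[u])-\epsilon\ge\alpha v(\pi^*,\theta[u])-\epsilon\ge\alpha v(\pi^*,\theta)-3\epsilon.$$
The chosen vertex $u'$ scores at least as much. Consequently,
$$v(\pi_{u'},\theta)\ge\hat b_{u'}+\langle x_k,w\rangle-\epsilon\ge\alpha v(\pi^*,\theta)-4\epsilon-(1+\sqrt d)\beta'\|x_k\|_{G_k^{-1}}.$$

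Summing, the $\alpha$-regret is at most
$$B\big(d\lceil\sqrt K\rceil+4K\epsilon+(1+\sqrt d)\beta'\sqrt{2K\Gamma}+3\big)=O(B\iota^3d^2\sqrt K).\qquad\square$$

### B.3 Proof of Theorem 5.3

**The instances.** Put
$$\delta=n^{-2},\quad g=\frac1{2n^3},\quad\ell=2n^2,\quad H=\ell+n+n^2,\quad\varepsilon=\frac1{40\sqrt K}\le g/2.$$
There are $n$ units. Prices are zero and every offer is accepted. A rental pays nothing at ages up to $\ell$ and pays $\delta$ at each later age.

The offers are the pairs $(j,s)\in[n]\times\{\pm1\}$, and the instances are indexed by $z\in\{\pm1\}^n$. A rental under $(j,s)$ is *long*, with duration $H+1-j$, with probability
$$\mu_{j,s}=\frac1n+j(\delta-g)+sz_j\varepsilon\in[1/n,\,2/n].$$
Otherwise it has duration $\ell+n+1-j$. The only unknown hazard rate of the offer is the one at this age.

No unit returns before step $\ell+2$, so at most $n$ rentals start before that step. Rentals that start at step $\ell+2$ or later neither pay nor return within the episode. They provide no revenue and no information.

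**The optimum.** For $h\le n+1$,
$$\rho_{h,(j,s)}=\delta(n+1-j)+\mu_{j,s}\big(1-\delta(h-j)^+\big).$$
Write $\rho_0=\delta(n+1)+1/n$. Since $\mu_{j,s}\delta\ge2g$,
$$\rho_{h,(j,s)}\le\rho_0-hg-|h-j|g+sz_j\varepsilon,$$
with equality when $j=h$.

Expected revenue is nonincreasing in the starting step. So every offer after step $n$ is worth at most $\underline\rho=\rho_0-(n+1)g>0$. If $a_h$ denotes the offer at step $h$, any tracking policy therefore earns at most
$$n\underline\rho+\sum_{h\le n}E\big[(\rho_{h,a_h}-\underline\rho)\,1\{\text{an offer is made at }h\}\big].$$
Offering $(h,z_h)$ at each step $h\le n$ maximizes this bound and attains it. Hence $V^{\rm an}=V^{\rm tr}\le4$. A single rental pays at most 2, so $B=4$ is valid.

The bound also shows that losses add over the steps $h\le n$. Offering $(h,-z_h)$ loses $2\varepsilon$. Making no offer, or an offer with $j\ne h$, loses at least $g\ge2\varepsilon$.

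Call an episode *regular* if it uses an offer $(h,\pm1)$ at every step $h\le n$. We may assume that the regret is at most $n\sqrt K$ for every $z$, since otherwise property 3 holds. The expected number of irregular episodes is then at most $2n^4\sqrt K$.

**Information.** Let $z'$ differ from $z$ only in coordinate $j$. Nothing informative is observed in the first $n$ steps. So those offers, and whether the episode is regular, are determined by earlier episodes and the learner's seed.

In a regular episode, stock and revenue are deterministic through step $\ell+n$. All short rentals return at the next step, and all long ones pay $\delta$ per step until the end. The observations thus reveal only $J=\sum_iI_i$, where $I_i$ indicates that rental $i$ is long.

Let $\mu$ and $\mu'$ be the probabilities of $I_j=1$ under $z$ and $z'$. Taking expectations under $z'$, the likelihood ratio of $J$ is
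$$1+\frac{\mu-\mu'}{\mu'(1-\mu')}\big(E[I_j\mid J]-\mu'\big).$$
The odds of any two indicators differ by a factor of at most 3. Swapping two coordinates shows that $E[I_j\mid J]\le3E[I_i\mid J]$ for every $i$, so $E[I_j\mid J]\le3J/n$. Also $EJ^2\le6$ and $\mu'(1-\mu')\ge3/(4n)$. Since $\mathrm{KL}\le\chi^2$, a regular episode contributes at most
$$4\varepsilon^2\cdot\frac{16n^2}9\cdot\frac{54}{n^2}=384\,\varepsilon^2$$
to the Kullback–Leibler divergence.

In an irregular episode, we reveal the outcome of each of its at most $n$ informative rentals. Each contributes at most $4\varepsilon^2\cdot4n/3\le6n\varepsilon^2$. By the chain rule, the laws of the whole interaction satisfy
$$\mathrm{KL}(P_z\|P_{z'})\le384K\varepsilon^2+6n^2\varepsilon^2\cdot2n^4\sqrt K\le1/4,$$
where we used $K\ge n^{12}$. Pinsker's inequality bounds their total variation distance by $1/2$.

**The regret.** Let $T_j(z)$ count the episodes in which step $j$ does not use $(j,z_j)$. On every path, $T_j(z)+T_j(z')\ge K$. Hence
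$$E_zT_j(z)+E_{z'}T_j(z')\ge K/2.$$
Averaging over $z$ and summing over $j$ gives an average regret of at least $2\varepsilon\cdot nK/4=n\sqrt K/80$.

Finally, allow $(j,\pm1)$ only at step $j$. This gives a dated instance with $d=8n$ and the same optimum. A learner for it is also a learner for the stationary instance. So the lower bound holds for both families, and Proposition 5.4 gives property 4 for both. □

### B.4 Proofs of Proposition 5.4 and Corollary 5.5

In the dated version, a tracking learner obtains a sample of $Y_a$ and $Z_a$ whenever it makes offer $a$. Let $t_{a,k}$ be the number of such samples before episode $k$, and let $d_a$ be the offer's contribution to $d$. Write $\mathrm h^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$, which is at most $\min\{2,\chi^2(p\|q)\}$.

Apply (4) and (7) with $2\iota$ in place of $\iota$, and take a union bound over the sample sizes. With probability at least $1-1/K$, both laws of every offer are always within $\mathrm h^2$-distance $C\iota d_a/(1+t_{a,k})$ of their estimates, for an absolute constant $C$.

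In each episode, the learner maximizes $E_{\theta'}\varphi_\pi$ over deterministic tracking policies $\pi$ and parameters $\theta'$ in these confidence sets. When the sets contain $\theta$, its regret in the episode, divided by $B$, is at most $E_{\theta'}\varphi_\pi-E_\theta\varphi_\pi+1/K$.

Apply Lemma C.2 to the at most $d$ pairs $(Y,Z)$ that $\pi$ reads. Total variation is at most $\mathrm h$, so
$$E_{\theta'}\varphi_\pi-E_\theta\varphi_\pi\le O(c\iota)\Big(\sum_a\frac{d_a\,P(\pi\text{ makes offer }a)}{1+t_{a,k}}\Big)^{1/2}.$$
An offer is made at most once per episode. The expressions under the square root therefore sum over $k$ to at most $d(1+\log K)$ in expectation. The Cauchy–Schwarz inequality proves Proposition 5.4.

For the corollary, the upper bounds are Theorem 5.1 and Proposition 5.4. The lower bound without tracking is Theorem 5.3 with $n=\lfloor d/8\rfloor$ and payments scaled by $B/4$. For the lower bound with tracking, take $H=1$. The model then contains every Bernoulli bandit with $A=\lfloor d/4\rfloor$ arms, scaled by $B$, and its minimax regret is $\Omega(B\sqrt{AK})$ for $K\ge A$ (Auer et al. [2002]). □

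## Appendix C Auxiliary Lemmas

**Lemma C.1.** *Consider (5) over at most $K$ rounds in a finite-dimensional Euclidean space. Suppose that $x_k$ is predictable and that $y_k$ lies in a predictable interval of length $c$. Fix a vector $w$. Outside an event of probability $1/K$, the following implication holds. If, for all $k$,*
$$|E[y_k\mid\text{past}]-\langle x_k,w\rangle|\le\zeta,\qquad\|x_k\|_{G_1^{-1}}\le1,\qquad\log\frac{\det G_{k+1}}{\det G_1}\le\Gamma,$$
*then $\sum_k\|x_k\|_{G_k^{-1}}\le\sqrt{2K\Gamma}$ and, for all $k$,*
$$\|\hat w_k-w\|_{G_k}\le\|w\|_{G_1}+c\sqrt{\Gamma+2\log K}+\zeta\sqrt K.$$

*Proof.* Write $y_j=\langle x_j,w\rangle+\zeta_j+\xi_j$, where $\xi_j$ is conditionally centered and hence $c/2$-sub-Gaussian. Then
$$G_k(\hat w_k-w)=-G_1w+\sum_{j<k}\xi_jx_j+\sum_{j<k}\zeta_jx_j.$$
We bound each term in the $G_k^{-1}$ norm. The first is at most $\|w\|_{G_1}$. For the second, Theorem 1 of Abbasi-Yadkori et al. [2011] states that, with probability at least $1-1/K$, its squared norm is at most $(c/2)^2\big(\log(\det G_k/\det G_1)+2\log K\big)$ for all $k$. The third is at most $(\sum_j\zeta_j^2)^{1/2}$, because $\sum_{j<k}x_jx_j^\top\preceq G_k$.

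Finally, $\|x_k\|^2_{G_k^{-1}}\le1$ implies $\|x_k\|^2_{G_k^{-1}}\le2\log(\det G_{k+1}/\det G_k)$. Summing and applying the Cauchy–Schwarz inequality gives the bound on the sum. □

**Lemma C.2** (Foster et al. [2021], Lemma A.13). *Let $P$ and $Q$ be laws of a sequence of $m$ random variables. Let $P_t$ and $Q_t$ be the conditional laws of the $t$-th variable given its predecessors. For an absolute constant $C$,*
$$\mathrm h^2(P,Q)\le C\log(2m)\,E_P\sum_{t=1}^m\mathrm h^2(P_t,Q_t).$$
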